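# δ⁺, Rigid Variables, and the Order of β-Steps: Undecidability in Monadic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth showed that an early β-step can spoil a proof with the liberalized δ⁺-rule. We ask whether one can tell if a successful order of the steps exists at all. In the cut-free calculus, for sequents with rigid variables to be solved, one cannot. We consider monadic sequents, without equality or proper function symbols, whose δ-formulas are closed, distinct, and outside the scope of every quantifier. With two rigid variables and two δ-formulas, δ⁺-solvability is undecidable, even if a δ⁺⁺-proof is given. With one rigid variable or one δ-formula it is decidable, and with δ⁻ or δ⁺⁺ it is decidable on the whole class. No computable fair strategy without backtracking solves all δ⁺-solvable sequents of the class. At γ-multiplicity 1 and without proper function symbols, it is PSPACE-complete to decide whether some order succeeds, and also whether a given β-step spoils the proof.

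## 1 Motivation

In his study of the theorem on the sum of limits, Wirth [18] describes a β-step that comes too early. It copies a δ-formula into two branches. The δ⁺-rule must give the two copies different variables, and a rigid variable common to both branches can be instantiated to suit only one of them. His example has three remedies: find a better order, repeat the γ-step that produced the rigid variable, or change to the δ⁺⁺-rule.

The second remedy is unavailable when the rigid variable belongs to the input. Such inputs, which we call *queries*, are among the intended uses of the calculus. Their rigid variables stand for answers that the proof is to supply ([17], [18, §7.5]). This suggests a question:

> *Given a proof with δ⁺⁺, can one tell whether some arrangement of steps succeeds with δ⁺?*

For arbitrary first-order queries, undecidability would be no surprise. We therefore work with *simple* queries. These are monadic, and their δ-formulas are closed, distinct, and outside the scope of every quantifier. Their Skolem forms have finite Herbrand universes, and nothing but a β-step can duplicate a δ-formula. For the cut-free calculus we prove the following.

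1. δ⁺-solvability of simple queries is undecidable with two rigid variables and two δ-formulas, even if a δ⁺⁺-proof is given. Neither number can be lowered. With δ⁻ or δ⁺⁺, solvability of simple queries is decidable (Theorem 6.1).
2. Every computable fair strategy without backtracking fails on some δ⁺-solvable simple query (Theorem 6.3).
3. At γ-multiplicity 1, for queries without proper function symbols, two problems are PSPACE-complete: whether some order succeeds, and whether a given β-step comes too early (Theorem 6.4).

After reviewing earlier work in §2 and fixing the calculus in §3, we present the constructions in §4 and discuss their limits in §5. The lower bounds and the theorems are proved in §6, and §7 lists open problems.

## 2 Introduction to Orders, Translations, and Resources

**Orders.** With the ordinary eigenvariable condition, a β-step can always be moved towards the root. This goes back to Kleene [10]. The conflict between γ- and δ-steps is treated by Wallen [16]. The δ⁺-rule is due to Hähnle and Schmitt [9], and the δ⁺⁺-rule to Beckert, Hähnle, and Schmitt [6]. Wirth [18] proved that β- and δ⁺-steps do not permute at γ-multiplicity 1. In his example a successful order exists and is found by backtracking.

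**Translations.** Liberalized δ-rules have mainly been compared by proof size [2, 3, 6]. Bonichon and Hermant [7] translate δ⁺-tableaux into ordinary sequent proofs. Closest to our question is a theorem of Baaz and Lolić [5], also presented in [4, Theorem 8]. It transforms cut-free LK⁺⁺-proofs into cut-free LK⁺-proofs with an elementary increase in size. These two calculi, from [2], correspond to δ⁺⁺ and δ⁺, but they forbid eigenvariables in the end-sequent. Both translations rely on this restriction, because they restart the proof from its root with fresh variables. For queries, we show that a translation need not exist, that its existence is undecidable, and that its size has no computable bound.

**Resources.** Our constructions treat the right to introduce a variable as a resource that a β-step cannot copy. Encoding counter machines and quantified Boolean formulas by resources is familiar from linear logic [11]. Our tables with unique keys are related to the undecidability results of Abiteboul and Hull [1] for Datalog with functional dependencies. Undecidability in rigid-variable methods is also known to arise from equality [15], which is absent here.

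## 3 Background Required for the Constructions

### 3.1 Inference Rules

Formulas are first-order, without equality, and in negation normal form. We write $\overline A$ for the negation normal form of $\neg A$, use $\to$ and $\leftrightarrow$ as abbreviations, and identify formulas that differ only in bound variables. Quantifiers have minimal scope. A *sequent* is a finite multiset of formulas, read disjunctively.

We consider proof trees after their closing substitution has been applied. *Terms* are built from function symbols and an infinite supply of *parameters*. Trees grow downwards by the rules

$$
\alpha:\ \frac{\Gamma,\,A\lor B}{\Gamma,\,A,\,B}\qquad
\beta:\ \frac{\Gamma,\,A\land B}{\Gamma,\,A\quad\ \Gamma,\,B}\qquad
\gamma:\ \frac{\Gamma,\,\exists x.A}{\Gamma,\,\exists x.A,\,A\{x\mapsto t\}}\qquad
\delta:\ \frac{\Gamma,\,\forall y.A}{\Gamma,\,A\{y\mapsto c\}}
$$

Here $t$ is a term and $c$ is a parameter. The δ-step *introduces* $c$, and makes $c$ *depend* on the parameters of the *δ-formula* $\forall y.A$.

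A sequent is *closed* if it contains complementary literals, and a tree is closed if all its leaves are. A tree has *multiplicity 1* if it can be built with a γ-rule that deletes its principal formula.

### 3.2 Three Kinds of δ-Steps

A tree with acyclic dependency relation is

- a *δ⁺⁺-tree* if steps that introduce the same parameter have the same principal formula;
- a *δ⁺-tree* if no parameter is introduced twice;
- a *δ⁻-tree* if it is a δ⁺-tree and each introduced parameter occurs only below its δ-step.

Closed δ⁻-trees are ordinary cut-free proofs. A sequent has one exactly if it is valid.

A node *holds* a term if that term is introduced in the subtree at the node. We shall repeatedly use the following fact:

> *In a δ⁺-tree, nodes with disjoint subtrees never hold the same term.*

### 3.3 Queries, Bad Turns, and Strategies

A *query* is a sequent without parameters that may contain free *rigid variables*. A *δ⁺-proof* of a query $\Gamma$ is a closed δ⁺-tree for $\Gamma\theta$, where $\theta$ replaces the rigid variables by terms. These terms may contain parameters introduced in the tree, as in [18, §5.3]. A query is *δ⁺-solvable* if it has a δ⁺-proof. The definitions for δ⁻ and δ⁺⁺ are analogous.

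This is provability by the reductive rules of [18, Figure 1], with δ⁺ as the δ-rule. A proof there becomes a proof here once its substitutions are applied and any remaining free variables are read as parameters. Conversely, perform all γ-steps with new free variables and substitute at the end. A cycle in the resulting variable-condition would give a cycle of dependencies.

Our lower bounds use only that no parameter is introduced twice. They therefore also hold when δ⁻- and δ⁺-steps are mixed, as [18] allows.

**Definition 3.1.** A query is *function-free* if all its function symbols are constants. It is *monadic* if, in addition, all predicates have arity at most 1. It is *simple* if, in addition, its δ-subformulas are closed, pairwise different, and not in the scope of any quantifier.

**Definition 3.2.** A β-step applicable to a query is a *bad turn* if the query has a proof, but none that begins with this step. A *bad turn at multiplicity 1* is defined in the same way, using only proofs of multiplicity 1.

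**Definition 3.3.** A *strategy* is an algorithm that, given a query, outputs a sequence $T_0,T_1,\dots$ of trees of the free-variable δ⁺-calculus. The tree $T_0$ is the query alone, and $T_{n+1}$ arises from $T_n$ by finitely many expansion steps and admissible substitutions. Thus nothing is retracted.

The strategy *succeeds* if some $T_n$ can be closed by an admissible substitution. It is *fair* if, for every conjunction listed in the query, there is an $n$ such that each branch of $T_n$ is closed or contains a step on that conjunction.

The folklore heuristics described in [18, §2] is fair, because it exhausts the β-steps before raising the multiplicity.

## 4 The Constructions: Tickets, Counters, and Switches

### 4.1 The Ticket Query

Let $\Phi(w,\vec v)$ be a quantifier-free formula and $G$ a quantifier-free sentence, both without parameters. Take new nullary predicates $E_0,E_1$ and new unary predicates $N_0,N_1$. For $i\in\{0,1\}$ put

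$$
\begin{aligned}
B_i&:=\ \forall y.N_i(y)\ \land\ \neg E_i,\\
K_i(z)&:=\ \neg N_i(z)\land\neg E_i,\\
H&:=\ \exists w.\exists w'.\exists\vec v.\Big((E_0\land E_1)\land\big(K_0(w)\lor(K_1(w')\lor\overline\Phi(w,\vec v))\big)\Big).
\end{aligned}
$$

Our query, with rigid variables $x_0,x_1$, is

$$
Q(\Phi,G):=\quad K_0(x_0),\ K_1(x_1),\ B_0,\ B_1,\ H,\ G.
$$

We call $K_i(c)$ a *ticket*. A sequent containing $E_i$, $B_i$, and $K_i(c)$, with $c$ a parameter, can be closed by *spending* the ticket, as follows. Split $B_i$. The right child is closed. In the left child introduce $c$, which gives $N_i(c)$, and then split $K_i(c)$. Both children are closed.

With δ⁺, a ticket can be spent only once in the whole tree, although it stays in the sequents of the other branches.

### 4.2 Paying for a Table

A *table* is a finite sequence of *rows* $(w_1,\vec v_1),\dots,(w_k,\vec v_k)$ of terms in which $w_1,\dots,w_{k-1}$ are pairwise different parameters. We call $w_l$ the *key* of row $l$. The last key is unrestricted. The table is *sufficient* if

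$$\Phi(w_1,\vec v_1)\land\dots\land\Phi(w_k,\vec v_k)\ \to\ G$$

is a tautology.

**Lemma 4.1.** *If there is a sufficient table, then $Q(\Phi,G)$ is δ⁺-solvable.*

*Proof.* Take distinct new parameters $w_0,w'_0,w'_1,\dots,w'_k$, and substitute $w_0,w'_0$ for $x_0,x_1$. In round $l=1,\dots,k$, instantiate $H$ with $w_l,w'_l,\vec v_l$ and split the instance.

In the left child, split $E_0\land E_1$ and close the two branches by spending $K_0(w_{l-1})$ and $K_1(w'_{l-1})$. In the right child, two α-steps give $K_0(w_l)$, $K_1(w'_l)$, and $\overline\Phi(w_l,\vec v_l)$.

After round $k$, the formulas $\overline\Phi(w_l,\vec v_l)$ and $G$ form a tautologous sequent, which α- and β-steps close. No parameter is introduced twice, and there are no dependencies. ∎

### 4.3 No Way around the Fare

It is tempting to split $B_0$ at the outset and so obtain $\neg E_0$ once and for all. This leaves two open branches, however, and both need the ticket $K_1(x_1)$. Splitting $B_1$ first fails in the same way. The next lemma shows that no other arrangement avoids the table.

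**Lemma 4.2.** *For every δ⁺-proof of $Q(\Phi,G)$ there are a sufficient table, say with $k$ rows, and a path from the root that passes at least $k$ β-steps and no step on $B_0$.*

The proof is in §6.1.

### 4.4 Counting with Unary Predicates

A *two-counter machine* $M$ has finitely many states, among them a start state $q_0$ and a halting state $h$. Each state $q\ne h$ carries one instruction concerning one of the counters. The instruction is either "increment and go to $q'$" or "if zero go to $q'$, else decrement and go to $q''$". It is undecidable whether $M$ reaches $h$ from the configuration $(q_0,0,0)$ [13].

A *fact* is an expression $u{:}\mathsf{zero}$, $u{:}\mathsf{succ}(m)$, or $u{:}q(m,n)$, where $q$ is a state. It has a *subject* $u$, a *label*, and at most two *arguments*. We describe $M$ by the following *clauses*.

| Name | Premises | Conclusion |
|---|---|---|
| zero | none | $w{:}\mathsf{zero}$ |
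| succ | none | $w{:}\mathsf{succ}(m)$ |
| start | $m{:}\mathsf{zero}$ | $w{:}q_0(m,m)$ |
| inc | $u{:}q(m,n),\ \ m'{:}\mathsf{succ}(m)$ | $w{:}q'(m',n)$ |
| test | $u{:}q(m,n),\ \ m{:}\mathsf{zero}$ | $w{:}q'(m,n)$ |
| dec | $u{:}q(m,n),\ \ m{:}\mathsf{succ}(m')$ | $w{:}q''(m',n)$ |
| cheat | $w{:}\mathsf{zero}$ | $w{:}h(w,w)$ |

Each increment instruction for the first counter contributes a clause *inc*. Each conditional instruction for the first counter contributes *test* and *dec*. Instructions for the second counter contribute the same clauses with the two arguments of each state exchanged.

Facts have up to three places, but only unary predicates are available. We therefore record just one bit about each argument. Take unary predicates $C,C_1,C_2$, and a unary predicate $L_\ell$ for each label $\ell$. Put

$$
[\![\,u{:}\ell(t_1,\dots,t_r)\,]\!]\ :=\ L_\ell(u)\land\bigwedge_{j\le r}\big(C_j(u)\leftrightarrow C(t_j)\big).
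$$

For a clause $g$, let $[\![g]\!]$ say that the translated premises imply the translated conclusion. Take a constant $o$, and for each clause $g$ a constant $s_g$ and a unary predicate $S_g$. With $\vec v=(s,u,m,n,m')$, define

$$
\Phi_M(w,\vec v):=\bigwedge_g\big(S_g(s)\to[\![g]\!]\big),\qquad
G_M:=\Big(\bigwedge_g S_g(s_g)\Big)\to L_h(o).
$$

Then $Q_M:=Q(\Phi_M,G_M)$ is a simple query with two rigid variables and two δ-formulas. A row whose $s$-entry is $s_g$ is said to *select* the corresponding instance of $g$.

**Lemma 4.3.** *If $M$ halts, there is a sufficient table for $\Phi_M$ and $G_M$. If there is a sufficient table with $k$ rows, then $M$ halts in fewer than $k$ steps.*

The proof is in §6.2. One bit is enough because a tautology must hold for every interpretation of $C$, while the row belonging to a key does not depend on that interpretation.

### 4.5 Travelling Twice on One Ticket

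**Lemma 4.4.** *Every $Q_M$ has a δ⁺⁺-proof whose number of steps is linear in the size of $Q_M$.*

*Proof.* Substitute distinct parameters $c_0,c_1$ for $x_0,x_1$. Perform two rounds as in Lemma 4.1, spending $K_0(c_0)$ and $K_1(c_1)$ in both. Let the rows select *zero* and *cheat*, both with key $o$. The first yields $L_{\mathsf{zero}}(o)$, and the second then yields $L_h(o)$. The remaining leaf is closed by linearly many α-steps and a bounded number of β-steps. ∎

### 4.6 A Switch Set by the Order of Two β-Steps

For multiplicity 1 we use a different device. With unary predicates $P_i,P'_i$ and a nullary predicate $r_i$, let

$$
A_i:=\forall y.P_i(y)\land(\neg P'_i(x'_i)\lor r_i),\qquad
A'_i:=\forall y.P'_i(y)\land(\neg P_i(x_i)\lor\neg r_i).
$$

Suppose that $x_i,x'_i$ have been instantiated with new parameters $c,c'$. Split $A_i$, and introduce $c$ in the left child. Then split $A'_i$ in both children. There are four branches.

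| At $A_i$ | At $A'_i$ | Outcome |
|---|---|---|
| left | left | open, contains $P_i(c)$ |
| left | right | closed by $P_i(c)$, $\neg P_i(c)$ |
| right | left | closed after introducing $c'$ |
| right | right | closed by $r_i$, $\neg r_i$ |

We call this *setting the switch to true*. Splitting $A'_i$ first *sets it to false*, and leaves one open branch containing $P'_i(c')$. With δ⁺⁺, we may introduce $c'$ again in the open branch of the table and so obtain both literals.

Now let $\psi=\exists e_1\forall p_1\cdots\exists e_n\forall p_n.\,\varphi$ be a quantified Boolean formula. We assume that $\varphi$ is a nonempty conjunction of disjunctions of literals, each of which mentions some $e_i$. Truth of such formulas is PSPACE-complete [14]. The last assumption is harmless, since a disjunction without any $e_i$ is either tautologous or makes $\psi$ false.

Obtain $F_{n+1}$ from $\varphi$ by replacing each literal $e_i$ with $\neg P_i(x_i)$, and each literal $\neg e_i$ with $\neg P'_i(x'_i)$. For $i=n,\dots,1$ put

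$$
F_i:=\exists x_i.\exists x'_i.\big(A_i\lor A'_i\lor(p_i\land\neg p_i)\lor F_{i+1}\big).
$$

Let $\Delta$ be the query $A_1,\ A'_1,\ p_1\land\neg p_1,\ F_2$, with rigid variables $x_1,x'_1$.

**Lemma 4.5.**

1. *$F_1$ has a δ⁺⁺-proof of multiplicity 1 with linearly many steps.*
2. *$F_1$ has a δ⁺-proof of multiplicity 1 if and only if $\psi$ is true.*
3. *$\Delta$ has a δ⁺-proof of multiplicity 1 beginning with the step on $A'_1$ if and only if $\psi$ is true with $e_1$ fixed to false.*

The proof is in §6.3. Each existential variable is connected to exactly one δ-formula, so there is no doubt about which quantifier should supply its value.

## 5 Discussion

### 5.1 δ⁻ or δ⁺⁺ in Place of δ⁺

With δ⁻ or δ⁺⁺ there are no bad turns. From a closed tree for $\Gamma,A\land B$ we obtain one for $\Gamma,A$ by keeping only the left subtree at each step on $A\land B$. We obtain one for $\Gamma,B$ in the same way. With δ⁺⁺, these trees can be joined as they stand. With δ⁻, they can be joined after renaming the introduced parameters in one of them. Multiplicity 1 is preserved.

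**Lemma 5.1.** *δ⁻-solvability and δ⁺⁺-solvability of simple queries are decidable.*

*Proof.* A query $\Gamma$ is δ⁻-solvable exactly if some instance $\Gamma\theta$ is valid. Up to renaming there are finitely many instances, and monadic validity is decidable [12].

For δ⁺⁺, reserve a parameter $c_D$ for each δ-subformula $D=\forall y.A$. For a sequent $\Sigma$, let $\Sigma^*$ result from replacing each $D$ by $A\{y\mapsto c_D\}$.

In a δ⁺⁺-proof we may substitute $c_D$ for all parameters introduced for $D$. Applying $*$ then gives a closed tree without δ-steps, so some $(\Gamma\theta)^*$ is valid. Conversely, if $(\Gamma\theta)^*$ is valid, it has a closed tree, and inserting δ-steps gives a δ⁺⁺-proof of $\Gamma$. Again only finitely many monadic sequents have to be tested. ∎

### 5.2 One Variable or One δ-Formula is Not Enough

**Lemma 5.2.** *A simple query with at most one rigid variable, or with at most one δ-subformula, is δ⁺-solvable if and only if it is δ⁺⁺-solvable.*

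*Proof.* Every δ⁺-proof is a δ⁺⁺-proof. Conversely, let $(\Gamma\theta)^*$ be valid. Under either hypothesis, $\Gamma\theta$ contains at most one reserved parameter. If it contains $c_D$, decompose the formula containing $D$ by α- and β-steps until $D$ is exposed, and introduce $c_D$. If it contains none, do nothing.

For every resulting leaf $\Sigma$, the sequent $\Sigma^*$ is valid. Moreover, if $D'$ is a δ-subformula of $\Sigma$, then $c_{D'}$ does not occur in $\Sigma$. So $\Sigma$ is valid too: in a structure falsifying it, we could interpret each such $c_{D'}$ as a counterexample to $D'$, if there is one, and falsify $\Sigma^*$.

Close the leaves by δ⁻-trees that introduce disjoint sets of new parameters. The result is a δ⁺-proof. ∎

### 5.3 What a β-Step Divides

The conditions on δ⁺-trees are global, but they can be checked branch by branch. A *state* consists of a sequent, a finite linearly ordered set $V$ containing its parameters, and a set $R\subseteq V$ of *rights*. At the root, both $V$ and $R$ consist of the parameters of the sequent, and the order is arbitrary. The steps act on states as follows.

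- An α-step leaves $V$ and $R$ unchanged.
- A β-step copies $V$ and divides $R$ into two disjoint parts, one for each child.
- A γ-step takes the parameters of its term that are not in $V$, inserts them anywhere into $V$, and adds them to $R$.
- A δ-step introducing $c$ either removes $c\in R$ from $R$, or inserts $c\notin V$ anywhere into $V$. In both cases the parameters of its principal formula must precede $c$.

**Lemma 5.3.** *A sequent has a closed δ⁺-tree if and only if it has a closed tree of states. The two trees can be chosen to agree up to the names of parameters.*

*Proof.* Given a δ⁺-tree, extend its dependency relation to a linear order, and order each $V$ accordingly. At a β-step, pass a right to the right child if that child holds it, and to the left child otherwise. By induction from the root, each element of $V$ held by the current node lies in $R$. Hence every δ-step is permitted.

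Conversely, take a tree of states. Rename each inserted parameter, throughout the subtree below its insertion, to a globally new one. No parameter is now introduced twice. Indeed, a right is never copied and is consumed when used, and a parameter inserted by a δ-step never receives a right.

For acyclicity, visit the nodes with parents before children. Maintain one linear order that extends the orders of all nodes visited. To do so, place each newly inserted parameter directly after its predecessor in the current $V$, or first if it has none. All dependencies respect the final order. ∎

### 5.4 Sentences and Cut

Our results do not contradict the completeness of δ⁺ for sentences. Let $S_M$ be the sentence $\exists x_0.\exists x_1.\bigvee Q_M$. It is valid by Lemma 4.4, since $c_i$ can be interpreted as a counterexample to $\forall y.N_i(y)$ whenever there is one. So $S_M$ has a δ⁺-proof. Such a proof may, however, instantiate the two outer quantifiers several times.

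The restriction to the reductive rules is also essential. Substitute $c_0,c_1$ into $Q_M$ and cut on $S_M$. The premise containing $S_M$ is valid. The premise containing $\overline{S_M}$ becomes valid after two δ-steps introducing $c_0$ and $c_1$. Thus every $Q_M$ is solvable with Cut. For this reason we exclude the lemma application of [18, §3.2], which can simulate Cut.

## 6 Proof of Undecidability and of PSPACE-Completeness

### 6.1 Proof of Lemma 4.2

Fix a δ⁺-proof with root $Q(\Phi,G)\theta$. A *data formula* is a formula without $E_0,E_1,N_0,N_1$. An *$H$-step* is a β-step on an instance of the matrix of $H$. A node holds a pair of terms if it holds both of them.

**The trunk.** We define a path, the *trunk*, together with a *current pair* of terms. Start at the root with the pair $(x_0\theta,x_1\theta)$, and continue as follows.

1. At an α- or γ-step, go to the child.
2. At a β-step on a data formula, go to the child that holds the current pair, if there is one.
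3. At an $H$-step with terms $w,w',\vec v$ whose *left* child holds the current pair, go to the *right* child. Record the row $(w,\vec v)$, and make $(w,w')$ the current pair.

In every other case the trunk ends. It passes no step on a $B_i$ or a ticket, so no δ-step is applicable at any of its nodes.

Let $(w_1,\vec v_1),\dots,(w_k,\vec v_k)$ be the recorded rows. Let $(a_0^l,a_1^l)$, for $0\le l\le k$, be the successive current pairs, so that $w_l=a_0^l$ for $l\ge1$. For $l<k$, pair $l$ is held by the left child of the $(l+1)$-st $H$-step. These children have disjoint subtrees. Hence $w_1,\dots,w_{k-1}$ are pairwise different parameters, and the rows form a table. Disjointness also gives:

(∗) *A trunk node with current pair $l$ holds no component of an earlier pair.*

It remains to show that the table is sufficient. Suppose it is not, and fix a valuation that makes all $\Phi(w_l,\vec v_l)$ true and $G$ false. Call a node *good* if all data formulas listed in its sequent are false under this valuation.

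At a trunk node with current pair $l$, every formula is of one of four kinds:

- (i) $B_0$, $B_1$, or a ticket $K_i(a_i^{l'})$ with $l'\le l$;
- (ii) $H$, or a formula obtained from $H$ by γ-steps;
- (iii) a data formula;
- (iv) $K_0(a_0^{l'})\lor\big(K_1(a_1^{l'})\lor\overline\Phi(w_{l'},\vec v_{l'})\big)$ with $1\le l'\le l$, or its right disjunct.

The root is good, and moves 1 and 3 preserve goodness.

**Leaving the trunk.** Follow the trunk as long as its nodes are good. Let $\nu$ be the last good node reached, and let $l$ be the number of its current pair. The step at $\nu$, if any, is a β-step. We choose a node $\mu$ and an index $j\in\{0,1\}$ such that $\mu$ does not hold $a_j^l$.

- If $\nu$ is a leaf, take $\mu=\nu$ and $j=0$.
- If the step is on a data formula, let $\mu$ be a good child. It does not hold the current pair, since otherwise the trunk would continue to it. Choose $j$ accordingly.
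- If the step is an $H$-step, its right child is good, so the trunk ends at $\nu$. Hence the left child does not hold the current pair. Take it as $\mu$, and choose $j$ accordingly.
- If the step is on $B_i$ or a ticket $K_i(a)$, put $j=1-i$. Let $\mu$ be a child that does not hold $a_j^l$.

In all cases $\mu$ is good, and by (∗) it holds none of $a_j^0,\dots,a_j^l$. Besides formulas of kinds (i)–(iv), its sequent contains at most one further formula $X$. This is one of

$$E_0\land E_1,\qquad\neg E_{1-j},\qquad\forall y.N_{1-j}(y),\qquad\neg N_{1-j}(a).$$

**A countermodel.** Take the set of all terms as universe, and interpret the predicates of $\Phi$ and $G$ by the fixed valuation. Make $E_j$ false and $E_{1-j}$ true. Interpret $N_j$ as $\{a_j^0,\dots,a_j^l\}$. Interpret $N_{1-j}$ as $\{a\}$ if $X$ is $\neg N_{1-j}(a)$, and as the empty set otherwise.

Every formula at $\mu$ is then false:

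- Both $B_i$ are false, because the universe is infinite and the $N_i$ are finite.
- The tickets with index $j$ have a false first conjunct, and the other tickets have a false second conjunct.
- Formulas of kind (ii) are false because $E_j$ is.
- Formulas of kinds (iii) and (iv), and $X$, are false by the choices made.

Now walk down from $\mu$, keeping all formulas false. This is automatic at α- and γ-steps. At a step on $B_{1-j}$ go right, and at any other β-step choose a false conjunct.

A δ-step on $\forall y.N_j(y)$ introduces a parameter held by $\mu$, at which $N_j$ is false. A δ-step on $\forall y.N_{1-j}(y)$ can be met only if this formula is $X$, and then $N_{1-j}$ is empty. So we reach a leaf all of whose formulas are false. This leaf is not closed, a contradiction. ∎

### 6.2 Proof of Lemma 4.3

Suppose that $M$ halts after $t$ steps, passing through the configurations $(q_l,a_l,b_l)$ for $0\le l\le t$. Take distinct parameters $n_0,\dots,n_t,u_0,\dots,u_{t-1}$, and put $u_t:=o$. Choose rows that select clause instances with the conclusions

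$$
n_0{:}\mathsf{zero},\qquad n_{a+1}{:}\mathsf{succ}(n_a)\quad(a<t),\qquad u_l{:}q_l(n_{a_l},n_{b_l})\quad(l\le t),
$$

in this order. Following the run of $M$, we can choose them so that every premise is an earlier conclusion. Since the last conclusion yields $L_h(o)$, the table is sufficient.

Conversely, take a sufficient table with $k$ rows. Interpret each $S_g$ as $\{s_g\}$. Rows that select no clause are then true, and we discard them. Every interpretation of $C,C_1,C_2$ and the $L_\ell$ that satisfies the selected clause instances must satisfy $L_h(o)$.

**The keys are distinct.** Some remaining row has key $o$. Otherwise we could make $C,C_1,C_2$ true everywhere and each $L_\ell$ true everywhere except at $o$. This would satisfy all conclusions but not $L_h(o)$.

Since $o$ is not a parameter, the row with key $o$ is the last one. Hence all keys are distinct. For a key $w$, let $f(w)$ be the conclusion of its row. This fact has subject $w$.

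**Premises are conclusions.** Let $Y$ be a set of terms. Call two facts *$Y$-equal* if they have the same subject and label, and corresponding arguments are both inside or both outside $Y$. Let $W_Y$ be the least set of keys that contains $w$ whenever each premise of the row of $w$ is $Y$-equal to some $f(u)$ with $u\in W_Y$.

Consider the following interpretation:

- $C$ is $Y$;
- $C_j(w)$ holds if and only if $w$ is a key and $f(w)$ has a $j$-th argument, which lies in $Y$;
- $L_\ell(w)$ holds if and only if $w\in W_Y$ and $f(w)$ has label $\ell$.

The translation of a fact is true exactly if the fact is $Y$-equal to some $f(u)$ with $u\in W_Y$. So all selected clause instances are true. It follows that $o\in W_Y$ and that $f(o)$ has label $h$.

Let $W$ be the intersection of all the $W_Y$. It contains $o$. Let $w\in W$, and let $F$ be a premise of its row, with subject $u$. By minimality of $W_Y$, for every $Y$ we have $u\in W_Y$, and $F$ is $Y$-equal to $f(u)$. Any two different terms are separated by some $Y$. Therefore

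$$u\in W\qquad\text{and}\qquad F=f(u).$$

Moreover, $u$ enters the inductively defined set $W_\emptyset$ before $w$ does. So we may argue by induction along premises in $W$. No key in $W$ uses *cheat*, since the premise of that clause has the same subject as its conclusion but a different label.

**Extracting a run.** Give a key $w$ the *value* $0$ if $f(w)=w{:}\mathsf{zero}$. Give it the value $a+1$ if $f(w)=w{:}\mathsf{succ}(m)$ and $m$ has value $a$. As $f$ is a function, no key has two values.

We claim that if $w\in W$ and $f(w)=w{:}q(m,n)$, then $m$ and $n$ have values $a$ and $b$, and $M$ reaches $(q,a,b)$. For *start* this is immediate. For the other three clauses, apply the induction hypothesis to the first premise, and let $a$ be the value of its argument $m$. The second premise then shows the following:

- for *inc*, $m'$ has value $a+1$;
- for *test*, $a=0$;
- for *dec*, $a>0$ and $m'$ has value $a-1$.

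In each case the conclusion describes the next configuration. The second counter is symmetric.

Taking $w=o$ shows that $M$ halts. The induction follows a chain of distinct keys, with one machine step per link. Hence the run has fewer than $k$ steps. ∎

### 6.3 Proof of Lemma 4.5

**Building proofs.** For (1), instantiate each level with new parameters and use δ⁺⁺ to obtain both $P_i(c)$ and $P'_i(c')$, as in §4.6. Leave $p_i\land\neg p_i$ unsplit. Every disjunction of $F_{n+1}$ then contains the complement of a literal on the branch.

Next, suppose that the existential player has a winning strategy for $\psi$. At level $i$, instantiate $x_i,x'_i$ with new parameters, set the switch as the strategy prescribes, and split $p_i\land\neg p_i$. In each child, give $p_i$ the value that falsifies the new literal. Continue with level $i+1$, using different parameters in the two children.

At the end, each disjunction of $\varphi$ contains a true literal. Its counterpart in $F_{n+1}$ has its complement on the branch, so the tree closes. If the strategy sets $e_1$ to false, the first β-step is on $A'_1$. This proves the "if" parts of (2) and (3).

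**Two policies.** For the converses, take a δ⁺-tree of multiplicity 1. We walk down to a leaf that is not closed.

Suppose that the walk has just passed the γ-steps of level $i$, with terms $c,c'$. In the current subtree, let $\sigma$ be the step on $A_i$ whose left conjunct is later used to introduce $c$. Let $\sigma'$ be the step on $A'_i$ whose left conjunct is later used to introduce $c'$. Each is unique if it exists. We define two policies for the rest of the walk.

- *True:* go right at $\sigma'$, and left at all other steps on $A_i$ and $A'_i$. This policy is *safe* if no branch goes left at $\sigma$ and right at $\sigma'$.
- *False:* go right at $\sigma$, and left at all other steps on $A_i$ and $A'_i$. This policy is *safe* if no branch goes right at $\sigma$ and left at $\sigma'$.

At least one policy is safe. Otherwise $\sigma$ and $\sigma'$ would lie on a common branch, and the lower one would lie in both subtrees of the upper one.

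Under a safe policy *True*, neither $r_i$ nor $P'_i(c')$ appears on our walk. If $A'_i$ contributes $\neg P_i(c)$, then the walk goes right at $\sigma'$, so by safety $P_i(c)$ does not appear. The symmetric statements hold for a safe policy *False*.

**Completing (2).** Let $\psi$ be false. At level $i$, choose a safe policy and give $e_i$ the corresponding value. Choose $p_i$ by a winning strategy of the universal player, and take the false conjunct at a step on $p_i\land\neg p_i$.

All values are fixed before $F_{n+1}$ is exposed, and they falsify $\varphi$. Inside $F_{n+1}$, always take a conjunct that corresponds to a false part of $\varphi$. Then $F_{n+1}$ contributes only counterparts of false literals.

If $e_i$ is true, the only switch literal of level $i$ that $F_{n+1}$ can contribute is $\neg P'_i(c')$, whose complement does not appear. The case where $e_i$ is false is symmetric. All literals $p_i$ and $\neg p_i$ on the walk are false. Hence the leaf is not closed.

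**Completing (3).** Let $\psi$ be false with $e_1$ fixed to false, and let the tree begin with the step on $A'_1$. If *False* is safe at level 1, argue as above.

Otherwise $\sigma'$ is the root step and $\sigma$ lies in its left subtree. Go right at the root, and left at any step on $A_1$. Then none of $P_1(c)$, $P'_1(c')$, $r_1$ appears. We may therefore again give $e_1$ the value false and continue as above. ∎

### 6.4 The Theorems

**Theorem 6.1.** *δ⁺-solvability is undecidable for simple queries with two rigid variables and two δ-subformulas, even if each query is given together with a δ⁺⁺-proof. It is decidable for simple queries with at most one rigid variable or at most one δ-subformula. Both δ⁻- and δ⁺⁺-solvability are decidable for all simple queries.*

*Proof.* By Lemmas 4.1–4.3, $Q_M$ is δ⁺-solvable exactly if $M$ halts. Lemma 4.4 supplies the δ⁺⁺-proof. The decidability claims follow from Lemmas 5.1 and 5.2. ∎

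**Corollary 6.2.** *Among the δ⁺-solvable simple queries, the number of steps of a shortest δ⁺-proof is not bounded by any computable function of the size of the query and of a shortest δ⁺⁺-proof.*

*Proof.* By Lemmas 4.2–4.4, such a function would give a computable bound on the running time of every halting $M$. ∎

This corollary concerns queries. It does not settle the question about proof sizes in [18, §7.1] for sentences.

**Theorem 6.3.** *Every fair strategy, in the sense of Definition 3.3, fails on some δ⁺-solvable simple query with two rigid variables and two δ-subformulas.*

*Proof.* Suppose that a fair strategy succeeds on all these queries. Given $M$, run it on $Q_M$ until each branch of the current tree $T_n$ is closed or contains a step on $B_0$. Fairness guarantees that this happens, whether or not $M$ halts. Let $d$ be the height of $T_n$.

If $M$ halts, then an instance of some $T_{n'}$ is a δ⁺-proof. Prune each of its branches at the first closed sequent, and apply Lemma 4.2. The resulting path passes no step on $B_0$, so it cannot extend beyond a leaf of $T_n$. Hence there is a sufficient table with at most $d$ rows. By Lemma 4.3, $M$ halts in fewer than $d$ steps.

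Simulating $M$ for $d$ steps would therefore decide whether it halts, a contradiction. ∎

**Theorem 6.4.** *For function-free queries and the δ⁺-rule, both of the following problems are PSPACE-complete.*

1. *Does the query have a proof of multiplicity 1?*
2. *Is a given β-step a bad turn at multiplicity 1?*

*Both are hard already for monadic queries with closed δ-subformulas. The first remains hard for sentences given with a δ⁺⁺-proof of multiplicity 1. The second remains hard for queries given with a δ⁺-proof of multiplicity 1.*

*Proof.* For membership we use Lemma 5.3. An alternating machine guesses the instance, the root state, and each step, and branches universally at β-steps. Every step removes a connective or quantifier, so branches have linear length. Up to renaming, each term is a constant of the query, an element of $V$, or a new parameter. States therefore have polynomial size, and the machine runs in polynomial time.

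Alternating polynomial time equals PSPACE [8], which is closed under Boolean operations. The same machine works with a prescribed first step. Hence both problems are in PSPACE.

Hardness of the first problem follows from Lemma 4.5(1) and (2).

For the second, take a quantified Boolean formula $\chi$ with prefix $\exists e_2\forall p_2\cdots\exists e_n\forall p_n$ and a matrix in conjunctive normal form. Form $\psi$ by prefixing $\exists e_1\forall p_1$ and adding $e_1$ to every disjunction. The corresponding query $\Delta$ has a δ⁺-proof of multiplicity 1 with linearly many steps: set the first switch to true, instantiate the other levels arbitrarily, and close every disjunction of $F_{n+1}$ with $P_1(c)$.

By Lemma 4.5(3), the step on $A'_1$ is a bad turn exactly if $\chi$ is false. ∎

## 7 Conclusion

The δ⁺-rule lies between δ⁻ and δ⁺⁺ in what it permits. On simple queries, however, it is the only one of the three for which solvability is undecidable. Two problems remain open.

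### 7.1 Fewer γ-Quantifiers?

The numbers of rigid variables and δ-formulas in Theorem 6.1 are optimal, but $H$ has seven nested γ-quantifiers. How many are needed? Is δ⁺-solvability decidable for simple queries in which no γ-quantifier lies in the scope of another?

### 7.2 A Practical Test for Safe β-Steps?

Unless P = PSPACE, no polynomial-time test recognizes exactly the bad turns at multiplicity 1. Is there an efficient sufficient condition for safety that covers proofs such as the one for the sum of limits?

### 7.3 Conclusion

Wirth recommends matrix calculi, which postpone the ordering of β-steps, because they suit the human user. For computing solutions there is a further reason. With δ⁺ and without Cut, a β-step may have to wait longer than any computable bound, and even a successful δ⁺⁺-proof does not reveal how long.
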